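\documentclass[12pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,setspace,natbib,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gb}{\bar{b}}

\begin{document}
\onehalfspacing
\title{Sales Volumes and the Optimality of Pure Bundling with Multi-Dimensional Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes when pure bundling is optimal, among all mechanisms including lotteries, under non-additive values and multi-dimensional types. If values are bounded or satisfy free disposal, pure bundling is optimal if and only if consumers can be ranked, possibly at random, so that in conditional expectation each bundle's profit rises up to the grand bundle's cutoff and each upgrade's profit falls beyond it. Neither monotonic preferences nor single-peaked profits are assumed. I then derive two explicit if-and-only-if tests. The first compares benchmark sales volumes, in smooth, monotonic, single-peaked markets with suitably ordered multi-dimensional noise. The second is a convex-order form of ratio monotonicity; under continuity and boundedness conditions, it characterizes optimality for all distributions of the grand bundle's value.
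\end{abstract}

\section{Introduction}

This paper asks when a multi-product monopolist should sell only the grand bundle. \cite{ghili} gave an answer in terms of sales volumes: apart from ties, she should do so exactly when the grand bundle, sold alone, outsells every smaller bundle. His theorem assumes monotonic preferences, which force types to be one-dimensional, and single-peaked profits. He singled out a full characterization with multi-dimensional types as the most important extension. I provide one, dropping both assumptions. For any distribution of values that is bounded or satisfies free disposal, pure bundling is optimal among all mechanisms \textit{if and only if} consumers can be ranked so that, along the ranking, no bundle sells more than the grand bundle and no upgrade to it sells less (Theorem \ref{thm:main}). The new ingredient is that the ranking may be random and revealed gradually. ``Sells more'' and ``sells less'' then refer to the drift of the profit curves.

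Two explicit tests follow. Theorem \ref{thm:volumes} starts from a monotonic, single-peaked benchmark and multiplies the value of each smaller bundle by a private match coefficient, so that types can have full dimension. If the coefficients rise with rank in the increasing convex order and the market is smooth at the margin, pure bundling is optimal if and only if the grand bundle has the largest benchmark sales volume. Theorem \ref{thm:ratio} fixes a continuous conditional law for bounded relative values that do not exceed one. Pure bundling is then optimal for every distribution of the grand bundle's net value on a compact positive interval if and only if relative values rise in the increasing convex order. In that setting, this replaces the sufficient condition of \cite{hh} with a strictly weaker one that is also necessary.

Section \ref{sec:lit} places these results in the literature. Section \ref{sec:model} contains the model and the first two theorems, and Section \ref{sec:proof} proves Theorem \ref{thm:main}. Section \ref{sec:discussion} explains the form of the characterization, states Theorem \ref{thm:ratio}, and turns to non-linear pricing. Section \ref{sec:conclusion} offers closing remarks. The remaining proofs are in the appendix.

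\section{Related Literature}\label{sec:lit}

Since \cite{stigler} and \cite{adams}, work on bundling has mostly taken values to be additive. In that setting, \cite{ddt} characterize the optimality of pure bundling for smooth densities, through dominance conditions on a transformed measure. Mean-preserving spreads enter their dual problem, as they do the sweeping conditions of \cite{rc}. The randomness in my rankings plays the same role.

With non-additive values, one strand keeps types one-dimensional. \cite{nested} extends the theorem of \cite{ghili} to lotteries and nested menus under quasi-concavity assumptions. \cite{feng} constructs optimal menus when virtual values have single-crossing differences and values have monotonic differences. \cite{frontiers} characterizes, under an elasticity condition, the menus that are optimal for every distribution of comonotonic types; this is the closest one-dimensional antecedent of Theorem \ref{thm:ratio}. For multi-dimensional types, \cite{hh} show that pure bundling is optimal when relative values rise with the grand bundle's value in the first-order stochastic sense, and is not when they fall. They decompose the market into one-dimensional markets. A random ranking generalizes their decomposition, and Section \ref{subsec:ratio} shows that the generalization is needed.

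The closest result in generality is due to \cite{zhong}. He proves strong duality, with attainment, for every distribution of bundle values on a bounded box. Thus, with bounded values, it is already known that an optimal menu has a dual certificate. His certificate is a vector measure whose admissibility is an inequality against all convex nondecreasing functions. Theorem \ref{thm:main} shows that pure bundling always has a certificate of the sales-volume form, which is verified by two monotonicity statements per bundle, and it covers unbounded values. This form is what I use to prove sufficiency in Theorem \ref{thm:volumes} and necessity in Theorem \ref{thm:ratio}.

The proofs borrow several tools. I start from the flow duality of \cite{cdw} for finitely many types, read the flow as a Markov chain, and pass to the limit using \cite{mz}. The approximation step is a familiar price-discount argument (e.g., \cite{mp}). The appendix uses the coupling theorem of \cite{strassen} and an elementary case of the downward sufficiency idea of \cite{costly}.

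\section{Main Result}\label{sec:model}
\subsection{Setup and Notations}

There are $n$ products. Let $\B$ be the set of bundles, $\gb$ the grand bundle, and $b^C=\gb\setminus b$. Supplying $b$ to one consumer costs $c(b)\geq0$, and a consumer values it at $v(b)$, with $c(\emptyset)=v(\emptyset)=0$. Neither function need be additive. I identify a consumer's type with her vector $z\in\mathbb{R}^{\B}$ of \textit{net values} $z(b)=v(b)-c(b)$, and write $x=z(\gb)$. Types follow a Borel probability distribution $\mu$ with closed support $T$. Atoms are allowed, and $T$ may have any dimension.

A mechanism assigns to each $z\in T$, measurably, a lottery $a(z)\in\Delta(\B)$ and a margin $m(z)$, which is the payment less the expected cost. It must satisfy
\begin{equation}\label{eq:ic}
u(z)\equiv a(z)\cdot z-m(z)\;\geq\;\max\{0,\;a(z')\cdot z-m(z')\}\qquad\forall z,z'\in T.
\end{equation}
Holding $z$ fixed in (\ref{eq:ic}) shows that $m$ is bounded below, so the profit $\int m\,d\mu$ is well defined. Its supremum over mechanisms is denoted $\Pi^*(\mu)$.

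\textit{Pure bundling at margin $p$} offers only $\gb$, at price $c(\gb)+p$. It sells $D(p)=\mu(x\geq p)$, and it is optimal if $pD(p)=\Pi^*(\mu)$. It suffices to consider $p>0$.\footnote{If some $p\leq0$ is optimal, then $\Pi^*(\mu)=0$ and every $p>0$ is optimal too.}

\subsection{Assumptions and Characterization}

The main result uses one assumption.

\begin{assumption}\label{as:bound}
There is a constant $C$ such that $-C\leq z(b)\leq z(\gb)+C$ for all $z\in T$ and $b\in\B$.
\end{assumption}

This holds if values are bounded. It also holds, with no moment condition, under free disposal: $0\leq v(b)\leq v(\gb)$.

\begin{definition}\label{def:ranking}
A \textbf{ranking} is a right-continuous process $(Z_t)_{t\in[0,1)}$ in $\mathbb{R}^{\B}$, adapted to a complete right-continuous filtration $(\F_t)$, such that
$$\int_0^1\Pr(Z_t\in S)\,dt=\mu(S)\qquad\text{for every Borel set }S.$$
\end{definition}

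Here $Z_t$ is the type placed at rank $t$. The only requirement is that a consumer at a uniformly drawn rank be a draw from the population. By right-continuity, a ranking almost surely stays in $T$. Write $X_t=Z_t(\gb)$. The profit curves of bundle $b$ and of the upgrade from $b$ to $\gb$ are
$$\pi_b(t)=(1-t)Z_t(b),\qquad \pi_{b^C}(t|b)=\pi_{\gb}(t)-\pi_b(t).$$
Throughout, a term with the factor $1-t$ is set to zero at $t=1$.

\begin{definition}\label{def:cutoff}
A \textbf{cutoff} is a stopping time $\tau$ with values in $[0,1]$. Margin $p$ \textbf{implements} $\tau$ if, almost surely, $X_t<p$ for $t<\tau$, $X_t\geq p$ for $\tau\leq t<1$, and $X_\tau=p$ when $\tau<1$.
\end{definition}

In that case the grand bundle sells $1-\tau$ along the ranking, and $\E[1-\tau]=D(p)$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:bound}, pure bundling at margin $p>0$ is optimal if and only if there is a ranking on which $p$ implements a cutoff $\tau$ and, for every $b\in\B$:
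\begin{enumerate}
\item[(i)] $\pi_b(t\wedge\tau)$ is a submartingale on $[0,1]$;
\item[(ii)] $\pi_{b^C}(t|b)-\pi_{b^C}(t\wedge\tau|b)$ is a supermartingale on $[0,1]$.
\end{enumerate}
\end{theorem}

Condition (i) says that expected profit from $b$ keeps rising as its volume is cut back to $1-\tau$. In this sense $b$ sells no more than the grand bundle. Condition (ii) says that expected profit from the upgrade keeps falling as its volume is cut below $1-\tau$, so the upgrade sells no less.

I next give a class of multi-dimensional markets in which the criterion becomes a comparison of numbers. Each consumer has a rank $t$, uniform on $[0,1]$, and match coefficients $\xi\in[0,1]^{\B}$ with $\xi(\gb)=1$. Given $t$, the vector $\xi$ has law $\kappa_t$. She values $b$ at $\xi(b)v(b,t)$, where the \textit{benchmark value} $v(b,t)\geq0$ is right-continuous in $t$ and $v(\emptyset,t)=0$. The benchmark profit curves are
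$$\hat\pi_b(t)=(1-t)\big(v(b,t)-c(b)\big),\qquad \hat\pi_{b^C}(t|b)=\hat\pi_{\gb}(t)-\hat\pi_b(t).$$

\begin{assumption}\label{as:mono}
\textbf{Monotonicity:} For each $b$, both $v(b,t)$ and $v(\gb,t)-v(b,t)$ are nondecreasing in $t$.
\end{assumption}

\begin{assumption}\label{as:peak}
\textbf{Single peaks:} Each benchmark profit curve is nondecreasing up to some point of $[0,1]$, its peak, and strictly decreasing from there on.
\end{assumption}

Let $t^*(b)$ be the peak of $\hat\pi_b$, and let $t^*=t^*(\gb)$. The \textit{benchmark sales volume} of $b$ is $D^*(b)=1-t^*(b)$. Recall that one law exceeds another in the \textit{increasing convex order} if it gives a weakly larger mean to every convex, coordinatewise nondecreasing function.

\begin{assumption}\label{as:match}
\textbf{Ordered matches:} $\kappa_t$ is nondecreasing in $t$ in the increasing convex order.
\end{assumption}

Thus matches may be independent of rank, or may become better or more dispersed with it.

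\begin{assumption}\label{as:smooth}
\textbf{Smooth margin:} $0<t^*<1$, and all benchmark values are differentiable at $t^*$. For each $b\notin\{\emptyset,\gb\}$:
\begin{enumerate}
\item[(a)] $\hat\pi_b$ has nonzero slope at $t^*$ if it peaks to the left of $t^*$, and $\hat\pi_{b^C}(\cdot|b)$ has nonzero slope at $t^*$ if it peaks to the right of $t^*$;
\item[(b)] $S_t(\delta)\equiv\kappa_t(\xi(b)\geq1-\delta)$ satisfies $S_{t^*}(\delta)>0$ for $\delta>0$, and $S_t(\delta)/S_{t^*}(\delta)\to1$ as $(t,\delta)\to(t^*,0^+)$.
\end{enumerate}
\end{assumption}

Part (b) holds, for instance, if $\xi(b)$ is independent of $t$ with $1$ in its support. It also holds if the conditional density of $\xi(b)$ is jointly continuous and positive at $1$.

\begin{theorem}\label{thm:volumes}
Under Assumptions \ref{as:mono}--\ref{as:match}, pure bundling is optimal if $D^*(\gb)>\max_{b\neq\gb}D^*(b)$. If Assumption \ref{as:smooth} also holds, pure bundling is optimal if and only if
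$$D^*(\gb)\geq\max_{b\neq\gb}D^*(b),$$
and when this inequality fails, a menu of $\gb$ and one smaller bundle is strictly more profitable.
\end{theorem}

The model of \cite{ghili} corresponds to $\xi\equiv1$, in which case his converse needs no smoothness. In Theorem \ref{thm:volumes}, types can have dimension up to $2^n-1$. Since the improving menu is deterministic, this theorem also holds when lotteries are ruled out.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Four lemmas prepare the argument.\footnote{I use standard facts on continuous-time submartingales, such as optional sampling and regularization, without further citation. See \cite{ry}, Chapters II and IV.} Fix $p>0$. For any ranking, define
$$H_t=(1-t)(X_t-p)^+-p\int_0^t\one_{X_s\geq p}\,ds,\qquad A_t(b)=\pi_b(t)-H_t.$$
Assumption \ref{as:bound} gives $z(b)-(x-p)^+\leq p+C$ and $z(b)\geq-C$. Therefore
\begin{equation}\label{eq:bounds}
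A_t(\emptyset)-C\;\leq\; A_t(b)\;\leq\;(1-t)(p+C)+p\int_0^t\one_{X_s\geq p}\,ds\;\leq\; p+C.
\end{equation}

The first lemma restates the conditions of the theorem without reference to a cutoff.

\begin{lemma}\label{lem:merge}
A ranking satisfies the conditions of Theorem \ref{thm:main} if and only if $X_0\leq p$ almost surely and every $A(b)$ is a submartingale on $[0,1]$.
\end{lemma}

\textbf{Proof of Lemma \ref{lem:merge}.} Suppose $p$ implements $\tau$. Then $X_0\leq p$ and $H_t=\pi_{\gb}(t)-\pi_{\gb}(t\wedge\tau)$. Hence
$$A_{t\wedge\tau}(b)=\pi_b(t\wedge\tau),\qquad A_t(b)-A_{t\wedge\tau}(b)=-\big[\pi_{b^C}(t|b)-\pi_{b^C}(t\wedge\tau|b)\big].$$
By optional sampling, $A(b)$ is a submartingale if and only if both of these processes are. That is (i) and (ii).

It remains to show that if $X_0\leq p$ and every $A(b)$ is a submartingale, then $p$ implements a cutoff. Let $\tau$ be the first $t$ with $X_t\geq p$, or $1$ if there is none. By right-continuity, $X_\tau\geq p$ when $\tau<1$. Optional sampling gives
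$$0=\E A_0(\emptyset)\leq\E A_\tau(\emptyset)=-\E[(1-\tau)(X_\tau-p)],$$
so $X_\tau=p$ when $\tau<1$. It also gives
$$p\,\E[1-\tau]=\E A_\tau(\gb)\leq\E A_1(\gb)=p\,\E\int_\tau^1\one_{X_s\geq p}\,ds.$$
Thus $X_t\geq p$ for almost every $t\in[\tau,1)$, and then for all such $t$ by right-continuity. \textbf{Q.E.D.}

The next two lemmas concern a finite market $\nu$, with types $z_i$ and masses $f_i>0$. For the rate matrix $L$ of a Markov chain on these types, define
$$(Lh)(z_i)=\sum_{j\neq i}L_{ij}\big(h(z_j)-h(z_i)\big),\qquad \phi(b,z_i)=z_i(b)-\sum_{j\neq i}L_{ij}\big(z_j(b)-z_i(b)\big).$$
Call $L$ \textit{balanced} if the row vector $\eta=f(I-L)$ is nonnegative. Its entries always sum to one.

\begin{lemma}\label{lem:finite}
Let $L$ be balanced. Start the chain from $\eta$, and let $Z_t$ be its state at time $-\log(1-t)$. Then $Z$ is a ranking of $\nu$, and for every function $h$,
\begin{equation}\label{eq:dynkin}
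(1-t)h(Z_t)+\int_0^t(h-Lh)(Z_s)\,ds\quad\text{is a martingale on }[0,1].
\end{equation}
In particular, $\pi_b$ has drift $-\phi(b,Z_t)$. Moreover, some balanced $L$ satisfies
\begin{equation}\label{eq:dual}
\sum_if_i\max_b\phi(b,z_i)=\Pi^*(\nu).
\end{equation}
\end{lemma}

\textbf{Proof of Lemma \ref{lem:finite}.} With $s=-\log(1-t)$ we have $dt=e^{-s}ds$. The law of $Z$ at a uniform rank is therefore $\int_0^\infty e^{-s}\eta e^{sL}ds=\eta(I-L)^{-1}=f$. Statement (\ref{eq:dynkin}) is Dynkin's formula for $e^{-s}h$ after the same change of variable. It extends to $t=1$ by boundedness.

The seller's problem is the linear program of maximizing $\sum_if_i(a_i\cdot z_i-u_i)$ over $a_i\in\Delta(\B)$ and $u_i\in\mathbb{R}$, subject to $u_i\geq0$ and $u_j\geq u_i+a_i\cdot(z_j-z_i)$. Write optimal multipliers for these constraints as $\eta_i\geq0$ and $f_iL_{ij}\geq0$. The Lagrangian is
$$\sum_if_i\sum_b a_i(b)\phi(b,z_i)+\sum_iu_i\big[\eta-f(I-L)\big]_i.$$
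By linear programming duality, its maximum is $\Pi^*(\nu)$. This is finite, so $\eta=f(I-L)$. Maximizing over each $a_i$ then gives (\ref{eq:dual}). \textbf{Q.E.D.}

\begin{lemma}\label{lem:near}
Take the ranking from a balanced $L$ satisfying (\ref{eq:dual}), and let $\epsilon=\Pi^*(\nu)-p\,\nu(x\geq p)$. For all $b$, all $s\leq t$, and every $\F_s$-measurable $g$ with values in $[0,1]$,
\begin{equation}\label{eq:near}
\E\big[g\,(A_t(b)-A_s(b))\big]\geq-\epsilon\qquad\text{and}\qquad\E A_t(\emptyset)\geq-\epsilon.
\end{equation}
\end{lemma}

\textbf{Proof of Lemma \ref{lem:near}.} Let $h(z)=(x-p)^+$ and $\psi=h-Lh+p\one_{x\geq p}$. By (\ref{eq:dynkin}), $A(b)$ has drift $\psi(Z_t)-\phi(b,Z_t)$.

If $x_i<p$, then $\psi(z_i)=-(Lh)(z_i)\leq0=\phi(\emptyset,z_i)$. If $x_i\geq p$, then $h(z_j)-h(z_i)\geq x_j-x_i$, so $\psi(z_i)\leq\phi(\gb,z_i)$. Thus $d\equiv\max_b\phi(b,\cdot)-\psi$ is nonnegative, and every $A(b)$ has drift at least $-d(Z_t)$.

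Since $f(I-L)=\eta$, we have $\sum_if_i\psi(z_i)=\E h(Z_0)+p\,\nu(x\geq p)$. Together with (\ref{eq:dual}), this yields
$$\E h(Z_0)+\E\int_0^1d(Z_t)\,dt=\epsilon.$$
Both terms are nonnegative, and $A_0(\emptyset)=-h(Z_0)$. The two inequalities follow. \textbf{Q.E.D.}

\begin{lemma}\label{lem:approx}
There are finite markets $\mu_k$, satisfying Assumption \ref{as:bound} with the same $C$, such that $\mu_k\to\mu$ weakly, $\mu_k(x\geq p)\to D(p)$, and $\limsup_k\Pi^*(\mu_k)\leq\Pi^*(\mu)$.
\end{lemma}

\textbf{Proof of Lemma \ref{lem:approx}.} Partition $T\cap[-k,k]^{\B}$ into finitely many Borel cells of sup-norm diameter at most $k^{-2}$, each contained in $\{x\geq p\}$ or in $\{x<p\}$. Round each cell to one of its points, and round all other types to the zero vector. Let $\mu_k$ be the law of the rounded type. Only the last property needs an argument.

Take an optimal finite menu for $\mu_k$ that includes the null option. Deleting options with negative margins cannot lower profit, so assume there are none. Offer this menu to $\mu$ with all margins multiplied by $1-1/k$. Suppose type $z$ chooses the option that was originally $(a,m)$, while its rounded type $z'$ originally chose $(a',m')$. Adding the two revealed-preference inequalities gives
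$$(a-a')\cdot(z-z')+(m-m')/k\geq0.$$
For $z$ in the box, this implies $m\geq m'-2/k$. For $z$ outside it, $z'=0$ and so $m\geq0\geq m'$. Hence $\Pi^*(\mu)\geq(1-1/k)(\Pi^*(\mu_k)-2/k)$. \textbf{Q.E.D.}

I also need one compactness result. Consider integrable adapted processes $Y$ on $[0,\infty)$ that are c\`adl\`ag (right-continuous with left limits) and vanish from time $1$ on. The \textit{conditional variation} of $Y$ is the supremum, over finite grids, of $\sum_j\E\big|\E[Y_{t_{j+1}}-Y_{t_j}|\F_{t_j}]\big|$. By Theorem 4 of \cite{mz}, any sequence of such processes with uniformly bounded conditional variation has a subsequence that converges in law to a c\`adl\`ag process, where paths carry the topology of convergence in measure. The same holds for vectors of finitely many such processes.\footnote{Their path space is a Borel subset of a compact metrizable space. The joint laws therefore have a convergent subsequence on the product of the compact spaces, and the scalar theorem shows that each coordinate of the limit is c\`adl\`ag.}

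I now prove the two directions of the theorem, beginning with necessity.

\textbf{Proof of necessity.} Suppose $pD(p)=\Pi^*(\mu)$. Take $\mu_k$ from Lemma \ref{lem:approx}, and let $Z^k$ be the ranking of $\mu_k$ from Lemma \ref{lem:near}. The gaps $\epsilon_k=\Pi^*(\mu_k)-p\,\mu_k(x\geq p)\geq0$ tend to zero.

Extend each profit curve $\pi^k_b$ by zero after time $1$. By Lemma \ref{lem:finite}, its conditional variation is at most
$$\sum_if_i|\phi(b,z_i)|=2\sum_if_i\phi(b,z_i)^+-\sum_i\eta_iz_i(b)\leq2\Pi^*(\mu_k)+C,$$
which is bounded in $k$. So, along a subsequence, $(\pi^k_b)_b$ converges in law to a c\`adl\`ag process. Let $Z_t$ be this limit divided by $1-t$, for $t<1$.

The path space is separable and metrizable. By Skorokhod's representation theorem, we may therefore assume that the paths converge in measure almost surely. This preserves (\ref{eq:near}) when $g$ is a function of the path up to time $s$. Along a further subsequence, $Z^k_t(\omega)\to Z_t(\omega)$ for almost every $(t,\omega)$. Give $Z$ the usual augmentation of its natural filtration, and define $A$ from $Z$ and $A^k$ from $Z^k$. I make two claims.

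\begin{claim}\label{cl:ranking}
$Z$ is a ranking of $\mu$. Along a subsequence, $A^k_t\to A_t$ almost surely for each $t$ in a set $J\subset[0,1)$ of full measure.
\end{claim}

\begin{claim}\label{cl:sub}
$X_0\leq p$ almost surely, and every $A(b)$ is a submartingale on $[0,1]$.
\end{claim}

By Lemma \ref{lem:merge}, these claims establish necessity. Their proofs follow.

\textbf{Proof of Claim \ref{cl:ranking}.} For bounded continuous $h$,
$$\E\int_0^1h(Z_t)\,dt=\lim_k\int h\,d\mu_k=\int h\,d\mu,$$
so $Z$ is a ranking. Let $\chi^k=\one_{X^k_t\geq p}$ and $\chi=\one_{X_t\geq p}$, viewed as functions of $(t,\omega)$. Since $\{x<p\}$ is open, $(\chi^k-\chi)^+\to0$ almost everywhere. The integral of $\chi^k-\chi$ is $\mu_k(x\geq p)-D(p)$, which also tends to zero. Hence $\chi^k\to\chi$ in $L^1$, and along a subsequence $\int_0^1|\chi^k-\chi|\,dt\to0$ almost surely. Take $J$ to be the set of $t$ at which $Z^k_t\to Z_t$ almost surely. \textbf{Q.E.D.}

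\textbf{Proof of Claim \ref{cl:sub}.} By (\ref{eq:bounds}), the $A^k$ are uniformly bounded above. Fatou's lemma and (\ref{eq:near}) thus give $\E A_t(\emptyset)\geq0$ for $t\in J$. By (\ref{eq:bounds}) again, each $A_t(b)$ with $t\in J$ is integrable, with mean at least $-C$.

Take $s_1<\dots<s_l=s<t$ in $J$, and a continuous, compactly supported function $g$ with values in $[0,1]$. Write $g^k=g(Z^k_{s_1},\dots,Z^k_{s_l})$. The variables $g^kA^k_s(b)$ are uniformly bounded, because $g$ has compact support. The variables $g^kA^k_t(b)$ are uniformly bounded above. Applying bounded convergence to the former and Fatou's lemma to the latter, (\ref{eq:near}) gives
$$\E\big[g(Z_{s_1},\dots,Z_{s_l})\,(A_t(b)-A_s(b))\big]\geq0.$$
Since $A_t(b)-A_s(b)$ is integrable, approximation extends this to every bounded nonnegative function of the path up to $s$. So $A(b)$ is a submartingale along $J$ in the natural filtration.

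Now approach arbitrary times from the right within $J$. Backward submartingales with means bounded below converge in $L^1$, and $A$ is right-continuous. It follows that $A(b)$ is an $(\F_t)$-submartingale on $[0,1)$, and that $\E A_0(\emptyset)\geq0$. As $A_0(\emptyset)=-(X_0-p)^+$, we get $X_0\leq p$.

Finally, (\ref{eq:bounds}) implies $A_t(b)\leq A_1(b)+(1-t)(p+C)$. Conditioning on $\F_s$ and letting $t\uparrow1$ gives $A_s(b)\leq\E[A_1(b)|\F_s]$. \textbf{Q.E.D.}

\textbf{Proof of sufficiency.} Take a ranking that satisfies the conditions, and any mechanism $(a,m)$. Let $U_t=(1-t)u(Z_t)\geq0$, and let $\pi(t)$ be the vector $(\pi_b(t))_b$. For $s<t\leq1$, the incentive constraint (\ref{eq:ic}) gives $U_t\geq a(Z_s)\cdot\pi(t)-(1-t)m(Z_s)$, and equality holds when $t$ is replaced by $s$. Subtracting,
\begin{equation}\label{eq:step}
(t-s)\,m(Z_s)\leq a(Z_s)\cdot\big(\pi(s)-\pi(t)\big)+U_t-U_s.
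\end{equation}

Fix $N$ and $\theta\in[0,1)$. Let $t_j=(j+\theta)/N$ for $0\leq j<N$, and $t_N=1$. Sum (\ref{eq:step}) over this grid. Since $\pi_b=A(b)+H$, lotteries sum to one, and $U_1=0\leq U_{t_0}$,
$$\sum_{j<N}(t_{j+1}-t_j)\,m(Z_{t_j})\leq\sum_{j<N}a(Z_{t_j})\cdot\big(A_{t_j}-A_{t_{j+1}}\big)+H_{t_0}-H_1.$$
By Lemma \ref{lem:merge}, each term of the sum on the right has nonpositive mean. The same lemma gives $\E H_{t_0}=-\E A_{t_0}(\emptyset)\leq-\E A_0(\emptyset)=0$. Also, $-\E H_1=pD(p)$. So the left side has mean at most $pD(p)$.

Choose $K\geq0$ with $m\geq-K$. Bound the last term on the left below by $-K/N$, and average over $\theta$:
$$\int_0^{1-1/N}\E\,m(Z_t)\,dt-\frac KN\leq pD(p).$$
Letting $N\to\infty$ gives $\int m\,d\mu\leq pD(p)$. This proves sufficiency, and with it the theorem. \textbf{Q.E.D.}

\section{Discussion}\label{sec:discussion}

\subsection{Discussion of the conditions}

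\textbf{Deterministic rankings:} In a one-dimensional market, we may rank consumers by their type. Conditions (i) and (ii) then say that $\pi_b$ is nondecreasing up to the grand bundle's cutoff and that $\pi_{b^C}(\cdot|b)$ is nonincreasing after it. With single-peaked profits, this follows from $D^*(\gb)>D^*(b)$, as Appendix \ref{app:volumes} verifies. Thus the assumptions of \cite{ghili} serve to identify the right ranking in advance.

\textbf{A common ranking:} Theorem \ref{thm:main} requires one ranking for all bundles. In general, no exact test can examine each smaller bundle separately against the grand bundle. To see this, let costs be zero, and let three equally likely types value $(\{1\},\{2\},\gb)$ at
$$z_1=(0,2,2),\qquad z_2=(4,2,6),\qquad z_3=(9,7,20).$$
All bundle values and upgrade values are nondecreasing in the type. Pure bundling earns at most $20/3$. The prices $(4,2,15)$ sell $\{2\}$, $\{1\}$ and $\gb$ to the three types in turn, and earn $21/3$.

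Now consider the rates $L_{12}=1+\lambda$, $L_{13}=1-\lambda$ and $L_{23}=\lambda$, with no other transitions. For $\lambda\in[0,1]$ they are balanced, with $\eta=(1,0,0)$. Let $\tau$ be the time at which type $3$ is reached. With $\lambda=1$, both $\phi(\{1\},\cdot)$ and $\phi(\gb,\cdot)$ are negative at types $1$ and $2$. With $\lambda=1/2$, the same is true of $\phi(\{2\},\cdot)$ and $\phi(\gb,\cdot)$. At type $3$, $\phi$ is largest for $\gb$. By Lemma \ref{lem:finite} and Theorem \ref{thm:main}, pure bundling becomes optimal if either single product is made worthless on its own. An exact bundle-by-bundle test would therefore have to pass both products, and would then be wrong about the original market.

\textbf{Benchmark volumes:} In Theorem \ref{thm:volumes}, $D^*(b)$ is the volume that $b$ would sell to perfectly matched consumers. With multi-dimensional types, volumes in the whole population can mislead. Let costs be zero, let $x$ be $2$ or $5$ with equal probability, and let one smaller bundle be worth $2x/5$ or $x$ according to an independent fair coin. Other bundles are worthless. Sold alone, the smaller bundle has optimal volume $3/4$ and the grand bundle has $1/2$. Yet pure bundling is optimal, by Theorem \ref{thm:ratio} below.

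\subsection{Interpretation of the Result and Relation to Literature}\label{subsec:ratio}

Ratio monotonicity asks that the relative values $r=z/x$ rise with $x$. It makes no reference to the distribution of $x$. Theorem \ref{thm:main} identifies the exact condition of this kind.

\begin{theorem}\label{thm:ratio}
Let $0<x_0<x_1<\infty$. For each $x\in[x_0,x_1]$, let $\rho_x$ be the conditional law of $r=z/x$. Suppose these laws are weakly continuous in $x$ and are supported on a common compact set on which $r(b)\leq1$ for all $b$. Then pure bundling is optimal for every distribution of $x$ on $[x_0,x_1]$ if and only if $\rho_x$ is nondecreasing in $x$ in the increasing convex order.
\end{theorem}

The proof is in Appendix \ref{app:ratio}. The sufficient condition of \cite{hh} uses the first-order stochastic order, which is strictly stronger. Theorem \ref{thm:ratio} adds a second force in favor of pure bundling. A consumer's rent from a menu is convex in her relative values. Smaller bundles therefore leak more rent to high-value consumers when those consumers are more \textit{diverse}, even if they like such bundles no more on average.

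\textbf{Example.} Let $n=2$, with zero costs and $\{2\}$ worthless. For $x\in[1,2]$, let $r(\{1\})=\frac12\pm\frac{x-1}{2}$ with equal probability. A higher $x$ gives a mean-preserving spread, so pure bundling is optimal for every distribution of $x$. Relative values are not monotonic in the first-order sense, in either direction.

Now let $D(y)=1/y$ for $y\in[1,2]$. This market \textit{is not a mixture} of markets $\mu_\omega$ in each of which $r$ is a function of $x$ and pure bundling at a common price $p$ is optimal. Suppose it were. Then $pD_\omega(p)\geq yD_\omega(y)$ for $y\in[1,2]$. On average the left side is at most $1$ and the right side equals $1$. So, for almost every $\omega$, equality holds at all rational $y\in[1,2]$. Since $D_\omega(1)=1$, this gives $D_\omega(y)=1/y$. The necessity argument in Appendix \ref{app:ratio} then shows that, in $\mu_\omega$, $r(\{1\})$ is nondecreasing in $x$ outside a null subset of $[1,2)$. The mean of $\min\{r(\{1\}),\frac12\}$ would thus be weakly larger given $x\in[\frac32,2)$ than given $x\in[1,\frac32)$. But its conditional mean is $\frac12-\frac{x-1}{4}$, which is strictly decreasing. This is why rankings must be allowed to unfold gradually: splitting the market into one-dimensional pieces is not enough.

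\subsection{Implications for Non-linear Pricing}

None of the proofs uses the set structure of $\B$. It can be any finite list of quantities or quality levels, with $\emptyset$ the outside option and $\gb$ the top tier. The three theorems then characterize, under their respective assumptions, when a flat fee for the top tier is an optimal tariff.

\textbf{Example.} I add a second dimension to a parametric example of \cite{ghili}. Costs are zero and $k\in(0,1]$. The premium tier is worth $t+0.2+t^k$. The basic tier $b$ is worth $\xi(t+0.2)$, where $\xi$ has conditional density $1+t(6\xi^2-6\xi+1)$ on $[0,1]$. For smooth convex $h$,
$$\int_0^1h(\xi)(6\xi^2-6\xi+1)\,d\xi=\frac12\int_0^1h''(\xi)\,\xi^2(1-\xi)^2\,d\xi\geq0,$$
so Assumption \ref{as:match} holds. Benchmark values are monotonic, and the density is continuous and positive. The benchmark curves $(1-t)(t+0.2)$ and $(1-t)t^k$ are strictly concave, with peaks at $0.4$ and $k/(1+k)$. The remaining assumptions therefore hold too, and $t^*\leq0.4$ exactly when $k/(1+k)\leq0.4$. By Theorem \ref{thm:volumes}, a flat fee is optimal if and only if $k\leq2/3$. The one-dimensional threshold remains exact in this two-dimensional market.

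\section{Conclusion}\label{sec:conclusion}

For values that are bounded or satisfy free disposal, pure bundling is optimal among all mechanisms exactly when a sales-volume comparison holds along some random ranking of consumers. Under the further conditions of Theorems \ref{thm:volumes} and \ref{thm:ratio}, this leads to tests stated directly in terms of primitives.

Two limitations remain. Theorem \ref{thm:main} establishes that a suitable ranking exists, but gives no formula for it in general. Also, its necessity part relies on the seller being able to use lotteries. A counterpart for a seller restricted to deterministic menus, beyond the markets of Theorem \ref{thm:volumes}, is left open.

\appendix
\section*{Appendix}

Appendix \ref{app:volumes} proves the sales-volume test, and Appendix \ref{app:ratio} proves the result on relative values.

\section{Proof of Theorem \ref{thm:volumes}}\label{app:volumes}

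Values are bounded, so Assumption \ref{as:bound} holds. In both parts of the theorem $t^*<1$; in the first part this follows from $D^*(\gb)>D^*(\emptyset)=0$. Hence $\hat\pi_{\gb}(t^*)>\hat\pi_{\gb}(1)=0$, and $p\equiv v(\gb,t^*)-c(\gb)$ is positive. For $t<t^*$, the inequality $\hat\pi_{\gb}(t)\leq\hat\pi_{\gb}(t^*)$ gives $v(\gb,t)-c(\gb)<p$. So margin $p$ sells to exactly the ranks $t\geq t^*$. By monotonicity and right-continuity, no other margin earns more.

\begin{lemma}\label{lem:strassen}
Under Assumption \ref{as:match}, there is a right-continuous process $(\xi_t)_{t<1}$ in $[0,1]^{\B}$ whose coordinates are submartingales in a common filtration, with $\xi_t(\gb)=1$ and with $\xi_t\sim\kappa_t$ for all but countably many $t$.
\end{lemma}

\textbf{Proof of Lemma \ref{lem:strassen}.} By the theorem of \cite{strassen}, two laws on a cube that are ordered in the increasing convex order can be realized by vectors $\xi,\xi'$ with $\E[\xi'|\xi]\geq\xi$ coordinatewise. Chaining such couplings gives a submartingale with the required marginals on any finite set of times. For uniformly bounded processes, the submartingale property survives weak limits. A diagonal argument thus gives one indexed by the rationals. Let $\xi_t$ be its right limit at $t$. This is a right-continuous submartingale in the usual augmented filtration, and it has law $\kappa_t$ wherever $t\mapsto\kappa_t$ is weakly continuous.

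For each vector $\lambda$ of nonnegative integers, $\int e^{\lambda\cdot\xi}d\kappa_t$ is nondecreasing in $t$. These countably many exponentials span a dense subspace of the continuous functions on the cube. Hence $t\mapsto\kappa_t$ has at most countably many discontinuities. \textbf{Q.E.D.}

\textbf{Proof of necessity.} Let Assumption \ref{as:smooth} hold, and suppose $t^*(b)<t^*$. Write $h(t)=v(b,t)$ and $w(t)=v(\gb,t)-h(t)$. Let $h^*=h(t^*)$ and $m_b=h^*-c(b)$. At $t^*$, the curve $\hat\pi_b$ has negative slope and $\hat\pi_{\gb}$ has zero slope. That is,
\begin{equation}\label{eq:slopes}
0\leq(1-t^*)h'(t^*)<m_b,\qquad(1-t^*)w'(t^*)>p-m_b.
\end{equation}
In particular, $h^*>0$. Keep the price of $\gb$, and offer $b$ at $h^*-\epsilon$. Let $N_-$ be the mass of consumers with $t<t^*$ who value $b$ at least at this price. Let $N_+$ be the mass with $t\geq t^*$ who strictly prefer the new offer to $\gb$. Profit changes by
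\begin{equation}\label{eq:gain}
(m_b-\epsilon)N_--(p-m_b+\epsilon)N_+.
\end{equation}
I compare both masses with $K_\epsilon=\int_0^\epsilon S_{t^*}(e/h^*)\,de>0$, as $\epsilon\downarrow0$.

Choose $\alpha$ with $h'(t^*)<\alpha<m_b/(1-t^*)$. For small $\epsilon$ and $e\in(0,\epsilon)$, we have $h^*-e\leq h(t^*-e/\alpha)\leq h^*$. A consumer of rank $t^*-e/\alpha$ therefore buys $b$ whenever $1-\xi(b)\leq(\epsilon-e)/h^*$. By Assumption \ref{as:smooth}(b),
$$N_-\geq\frac1\alpha\int_0^\epsilon S_{t^*-e/\alpha}\Big(\frac{\epsilon-e}{h^*}\Big)de=(1+o(1))\frac{K_\epsilon}{\alpha}.$$
If $p<m_b$, this already makes (\ref{eq:gain}) positive for small $\epsilon$.

Otherwise, use (\ref{eq:slopes}) to choose $\beta>0$ with $(p-m_b)/(1-t^*)<\beta<w'(t^*)$. A consumer counted in $N_+$ satisfies
$$(1-\xi(b))h(t)+w(t)-w(t^*)<\epsilon.$$
For small $\epsilon$ and $e\in[0,\epsilon]$, we have $w(t^*+e/\beta)\geq w(t^*)+e$. Since $w$ and $h$ are nondecreasing, such a consumer has rank $t^*+e/\beta$ for some $e<\epsilon$, and has $1-\xi(b)\leq(\epsilon-e)/h^*$. Hence $N_+\leq(1+o(1))K_\epsilon/\beta$, and (\ref{eq:gain}) is at least
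$$K_\epsilon\Big[\frac{m_b}{\alpha}-\frac{p-m_b}{\beta}+o(1)\Big].$$
This is positive for small $\epsilon$, because $m_b/\alpha>1-t^*>(p-m_b)/\beta$. \textbf{Q.E.D.}

\textbf{Proof of sufficiency.} I first show that, for every $b$,
\begin{equation}\label{eq:shape}
\hat\pi_b\text{ is nondecreasing on }[0,t^*],\qquad\hat\pi_{b^C}(\cdot|b)\text{ is nonincreasing on }[t^*,1].
\end{equation}
The first statement holds because $t^*(b)\geq t^*$. The second is trivial for $b=\gb$. If $t^*(b)>t^*$, then $\hat\pi_{\gb}-\hat\pi_b$ is strictly decreasing on $[t^*,t^*(b)]$, so its peak is at most $t^*$. If $t^*(b)=t^*$ for some $b\neq\gb$, we are in the case where Assumption \ref{as:smooth} holds. Then $\hat\pi_b$ and $\hat\pi_{\gb}$ both have zero slope at $t^*$. So does their difference, and by part (a) its peak is again at most $t^*$.

Now take $\xi_t$ from Lemma \ref{lem:strassen}, and set $Z_t(b)=\xi_t(b)v(b,t)-c(b)$. This is a ranking, and $p$ implements the constant cutoff $t^*$. For $s\leq t\leq1$ with $s<1$, the submartingale property and $v\geq0$ give
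\begin{align*}
\E[\pi_b(t)|\F_s]&\geq\xi_s(b)\,\hat\pi_b(t)-(1-\xi_s(b))(1-t)c(b),\\
\E[\pi_{b^C}(t|b)|\F_s]&\leq\xi_s(b)\,\hat\pi_{b^C}(t|b)+(1-\xi_s(b))\big[\hat\pi_{\gb}(t)+(1-t)c(b)\big].
\end{align*}
Both are equalities at $t=s$. By (\ref{eq:shape}) and $c(b)\geq0$, the first right side is nondecreasing in $t$ on $[0,t^*]$, and the second is nonincreasing on $[t^*,1]$. Conditions (i) and (ii) follow, and Theorem \ref{thm:main} applies. \textbf{Q.E.D.}

\section{Proof of Theorem \ref{thm:ratio}}\label{app:ratio}

\textbf{Proof of necessity.} Choose the distribution with $D(y)=x_0/y$ for $y\in[x_0,x_1]$. Every margin in this interval earns $x_0$. If pure bundling is optimal, it is therefore optimal at $p=x_1$. Take a ranking and a cutoff $\tau$ from Theorem \ref{thm:main}.

For $y\in[x_0,x_1]$, let $\tau_y\leq\tau$ be the first $t$ with $X_t\geq y$, or $1$ if there is none. By Definition \ref{def:ranking} and condition (i),
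$$x_0=yD(y)\leq y\,\E[1-\tau_y]\leq\E\pi_{\gb}(\tau_y)\leq\E\pi_{\gb}(\tau)=x_1D(x_1)=x_0.$$
All of these are equalities. Thus, almost surely, the following holds for $y=x_0$ and all rational $y\in(x_0,x_1)$: if $\tau_y<1$, then $X_{\tau_y}=y$ and $X$ never falls below $y$ afterwards. So $X$ starts at $x_0$, is nondecreasing, and has no jumps.

The submartingale $\pi_{\gb}(t\wedge\tau)$ has mean $x_0$ at both ends, so it is a martingale. Its paths are continuous and of finite variation, so it is constant. It follows that $\tau=1-x_0/x_1$ and that $X_t=x_0/(1-t)$ for $t\leq\tau$. After $\tau$, we have $X_t=x_1$.

Let $R_t=Z_t/X_t$. On $[0,\tau]$ we have $\pi_b(t)=x_0R_t(b)$, so each $R(b)$ is a submartingale there. Since $X$ is deterministic and strictly increasing on $[0,\tau)$, Definition \ref{def:ranking} implies that $R_t$ has law $\rho_{X_t}$ for almost every $t<\tau$. By the conditional Jensen inequality, $\rho_x$ is nondecreasing in the increasing convex order on a subset of $[x_0,x_1)$ of full Lebesgue measure. Continuity of $\rho_x$, used only at this last step, extends the conclusion to the whole interval. \textbf{Q.E.D.}

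\textbf{Proof of sufficiency.} Fix a distribution $G$ of $x$ and a mechanism $(a,m)$. Extend $u$ to $\mathbb{R}^{\B}$ by $u(z)=\sup_{z'\in T}[a(z')\cdot z-m(z')]$. This function is finite, convex and nondecreasing. Restrict attention to the set of $x$, of full $G$-measure, for which $xr\in T$ holds $\rho_x$-almost surely. Define
$$q(x)=\int a(xr)\cdot r\,d\rho_x\leq1,\qquad M(x)=\int m(xr)\,d\rho_x.$$
Then $xq(x)\geq M(x)$. For $x<x'$, the order assumption gives
\begin{equation}\label{eq:down}
x'q(x')-M(x')=\int u(x'r)\,d\rho_{x'}\geq\int u(x'r)\,d\rho_x\geq x'q(x)-M(x).
\end{equation}

Let $\hat G$ be any finitely supported distribution on this set. Let $y_1<\dots<y_l$ be the support points at which $M$ strictly exceeds zero and all its values at lower support points. Write $M_j=M(y_j)$ and $q_j=q(y_j)$, with $M_0=q_0=0$. By participation for $j=1$, and by (\ref{eq:down}) for $j>1$, we have $0<M_j-M_{j-1}\leq y_j(q_j-q_{j-1})$. Therefore
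$$\int M\,d\hat G\leq\sum_j(M_j-M_{j-1})\,\hat G(x\geq y_j)\leq\sum_j(q_j-q_{j-1})\,y_j\hat G(x\geq y_j)\leq\max_{y\in[x_0,x_1]}y\,\hat G(x\geq y).$$
Apply this to the empirical distributions of independent draws from $G$. Since $M$ is bounded, the law of large numbers and the Glivenko--Cantelli theorem give
$$\int m\,d\mu=\int M\,dG\leq\sup_{y\in[x_0,x_1]}yD(y).$$
The supremum is attained because $yD(y)$ is upper semicontinuous. Pure bundling at a maximizing margin is therefore optimal. \textbf{Q.E.D.}

\end{document}
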